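# Discretization in Semi-Infinite Programming: How slowly local solutions can converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semi-infinite program is replaced by finite programs on grids of mesh-size $d$. At a minimizer of order $p\in\{1,2\}$ satisfying the Mangasarian–Fromovitz condition, the known error bound is $O(d^{\gamma/p})$. Here $\gamma=2$ if the grid resolves the boundary of a regular index set, and $\gamma=1$ otherwise. This bound has been stated for all local solutions that converge to the minimizer. We show that it is false in this generality, and we find what replaces it.

For $C^\infty$ data and $p=2$ there is no rate at all. For subanalytic data with a smooth constraint and a Lipschitz objective, the best exponent is $\gamma/(2p-1)$, which is $2/3$ instead of $1$ for $p=\gamma=2$. If the index set is an interval, the exponent $1$ is recovered, and no placement of $O(1/d)$ gridpoints that includes the endpoints improves it. For generalized problems with $C^2$ data, the reduction ansatz, $p=2$ and uniformly $C^{1,\alpha}$ moving grids, the best exponent is $\gamma\alpha/(1+\alpha)$.

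**Keywords:** Semi-infinite programming, discretization, local solutions, lower bounds, subanalytic functions.

**Mathematics Subject Classification:** 90C34, 90C31, 65K05.

## 1 Introduction

Let $Y\subset\mathbb R^m$ be compact and consider

$$\text{SIP:}\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x,y)\le 0,\ \ y\in Y .$$

Replacing $Y$ by a finite subset $Y_d$ gives the program SIP$(Y_d)$. The *mesh-size* of $Y_d$ is $\max_{y\in Y}\operatorname{dist}(y,Y_d)$. A feasible point $\bar x$ is a minimizer of *order* $p\ge1$ if, for some $q>0$,

$$f(x)-f(\bar x)\ge q\,|x-\bar x|^p\quad\text{for all feasible $x$ near $\bar x$.}$$

Let $x_d$ be local solutions of SIP$(Y_d)$ with $x_d\to\bar x$. Under the Mangasarian–Fromovitz constraint qualification (MFCQ), for Lipschitz $f$ and $p\in\{1,2\}$, Still [13, Corollary 1, Theorem 2] states that

$$0\le f(\bar x)-f(x_d)=O(d^\gamma),\qquad |x_d-\bar x|=O(d^{\gamma/p}).\tag{1}$$

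Here $\gamma=1$ for arbitrary grids of mesh-size $d$, and $\gamma=2$ if every face of $Y$ is also discretized with this mesh-size.

The proof uses $f(x_d)\le f(\bar x)$. This holds if $x_d$ is optimal on a *fixed* neighborhood of $\bar x$, and for such solutions (1) is correct. A local solver gives no such guarantee. We ask which rate holds for all local solutions. For $p=2$, under MFCQ, the best possible exponents of $d$ are as follows. The precise assumptions are given in the theorems.

| Setting | $\gamma=2$ | $\gamma=1$ | Theorem |
|---|---|---|---|
| $C^\infty$ data, even on an interval | no rate | no rate | 1 |
| subanalytic data, $f$ Lipschitz | $2/3$ | $1/3$ | 2, 3 |
| subanalytic data, $f\in C^{1,\beta-1}$, rational $\beta\in(1,2]$ | $2/(4-\beta)$ | $1/(4-\beta)$ | 2, 3 |
| subanalytic data, $f$ Lipschitz, $Y$ an interval | $1$ | $1/2$ | 4, 5 |
| variable index set, $C^2$ data, reduction ansatz, $C^{1,\alpha}$ grids | $2\alpha/(1+\alpha)$ | $\alpha/(1+\alpha)$ | 6, 7 |

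The subanalytic results are proved for every rational order, with exponent $\gamma/(2p-\beta)$ for $p\ge\beta$. The lower bounds in Theorems 1 and 5 hold even for grids chosen with full knowledge of the problem.

The rates in [12] and [14] concern globally optimal or nearly optimal solutions. Polak [10] treats the convergence of stationary points under discretization. Seidel and Küfer [11] prove a rate for the stationary points of a modified method, assuming the reduction ansatz and strong stability. In finite programs with $C^2$ data, MFCQ and order two make $\bar x$ an isolated stationary point (Anitescu [1]).

The closest work is that of Drusvyatskiy and Ioffe [7]. They show that quadratic growth of a continuous semialgebraic function implies strong subregularity of its subdifferential. They also show that this fails for an oscillating function which is not $C^1$. We borrow both their argument along curves and the idea of oscillation. In Theorem 1, however, the data are $C^\infty$ and all the unwanted solutions are created by the grid. The case $p=\beta=2$ of Theorem 2 is what one expects from combining [7] with the square-root stability of subdifferentials of weakly convex functions [4].

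Section 2 shows the mechanism on an example. Section 3 treats general index sets, Section 4 intervals, and Section 5 index sets that depend on $x$.

## 2 An illustrative example

In all our examples $x=(u,t)\in\mathbb R^2$ and $\bar x=0$. Consider

$$\min\ t+u^4\quad\text{s.t.}\quad -(u-y)^2-t\le0,\ \ y\in[-1,1].\tag{2}$$

The constraint comes from a test problem of Mitsos (see [14, Example 4]). For $|u|\le1$ it says that $t\ge0$.

Let $1/(2d)$ be an integer and let $Y_d$ consist of the multiples of $2d$ in $Y$. After elimination of $t$, the discretized problem is to minimize $u^4-\operatorname{dist}(u,Y_d)^2$. At an odd multiple $u$ of $d$, the one-sided derivatives are $4u^3\mp2d$. So every such $u$ with $2|u|^3<d$ gives a strict local solution. The outermost positive one satisfies

$$u_d\sim(d/2)^{1/3},\qquad f(x_d)-f(\bar x)\sim(d/2)^{4/3}.$$

The data are polynomial and the grid contains both endpoints. Yet the error in the value has the opposite sign to that in (1), and it is not $O(d^2)$. That part of (1) is stated in [13] without any assumption on the order.

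In the later examples, too, eliminating $t$ leaves a function $\varphi-e$ of one variable, where $e\ge0$ is the error caused by the grid. Let $\varphi$ and $e$ be continuous on $[a,b]$, with $\varphi$ nondecreasing. If

$$\max_{[a,b]}e-\max\{e(a),e(b)\}>\varphi(b)-\varphi(a),\tag{3}$$

then $\varphi-e$ is smaller at a maximizer of $e$ than at both endpoints. Its minimizers on $[a,b]$ are therefore interior, and they give local solutions.

## 3 Rate of convergence of local solutions

We normalize $\bar x=0$ and $f(0)=0$, and put

$$G(x)=\max_{y\in Y}g(x,y),\qquad G^+=\max\{G,0\}.$$

The letters $c,C$ denote positive constants independent of $d$ and $x$. Gradients are row vectors, and $\partial f$ is Clarke's subdifferential.

**B1:** Near $0$, the function $f$ is Lipschitz, $g$ and $D_xg$ are continuous in $(x,y)$, and $D_xg$ is Lipschitz in $x$, uniformly in $y\in Y$. The point $0$ is a minimizer of order $p\ge1$. MFCQ holds: some unit vector $\xi$ satisfies $D_xg(0,y)\xi<0$ for all $y\in Y$ with $g(0,y)=0$.

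Grids $Y_d$ are of *type 1* if their mesh-size is at most $d$ and $g$ is Lipschitz in $y$, uniformly for $x$ near $0$. They are of *type 2* if, in addition:

- $D_y^2g$ is continuous;
- $Y$ is given by finitely many $C^2$ inequalities $v_i\le0$ satisfying MFCQ;
- on every nonempty face $\{y\in Y\mid v_i(y)=0,\ i\in I'\}$, the gridpoints in that face have mesh-size at most $d$.

On an interval, the last condition means that both endpoints are gridpoints.

**B2:** The grids are of type $\gamma\in\{1,2\}$, and $x_d$ are local solutions of SIP$(Y_d)$ with $x_d\to0$.

Under B2, by [13, Lemma 1, Theorem 1],

$$G(x_d)\le Cd^\gamma.\tag{4}$$

This estimate uses only the feasibility of $x_d$ for SIP$(Y_d)$, so it is unaffected by the issue raised above.

**Lemma 1** *Let B1 hold. There are $K,\rho,c>0$ and a closed ball $U$ about $0$ with the following properties.*

*(a) The function $P=f+KG^+$ satisfies $P(x)\ge c|x|^p$ on $U$.*

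*(b) Let $x\in U$ be a local solution of SIP$(Z)$, where $Z\subset Y$ is finite. Then there are at most $n$ points $y_i\in Z$ with $g(x,y_i)=0$, and numbers $\lambda_i\ge0$ with $\sum\lambda_i\le K$, such that $w:=-\sum\lambda_iD_xg(x,y_i)$ lies in $\partial f(x)$. Moreover,*

$$KG^+(x')\ge w(x-x')-\rho|x-x'|^2\quad\text{for all }x'\in U.\tag{5}$$

PROOF: By MFCQ and compactness there is $\sigma>0$ such that $D_xg(x,y)\xi\le-\sigma$ whenever $x$ is near $0$ and $g(x,y)\ge0$. Let $L$ be a Lipschitz constant of $f$ and put $K=1+L/\sigma$.

In the direction $\xi$, each constraint decreases at rate at least $\sigma$ as long as it is nonnegative. Hence $\hat x=x+G^+(x)\xi/\sigma$ is feasible, and

$$P(x)\ge f(\hat x)+G^+(x)\ge q|\hat x|^p+G^+(x).$$

Since $|x|\le|\hat x|+G^+(x)/\sigma$ and $G^+(x)\le1$ near $0$, (a) follows.

For (b), apply the Fritz John rule for Lipschitz programs [3, Theorem 6.1.1]. Multiplication by $\xi$ shows that the multiplier of $f$ is nonzero. Carathéodory's theorem reduces the number of terms to $n$, and $\sigma\sum\lambda_i\le w\xi\le L$. Finally, $KG^+(x')\ge\sum\lambda_ig(x',y_i)$, and Taylor expansion at $x$ gives (5). $\square$

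**Remark:** For $p=1$ and $f\in C^1$, the distance estimate in (1) does hold under B1 and B2. Indeed, (5) with $x'=0$ gives $Df(x_d)x_d\le\rho|x_d|^2$, so $f(x_d)\le o(|x_d|)$. Lemma 1(a) and (4) then give $|x_d|=O(d^\gamma)$.

For order two, no rate can be guaranteed, however fast the number of gridpoints is prescribed to grow.

**Theorem 1** *Let $\omega(d)>0$ tend to $0$ as $d\to0$, and let $N:(0,1)\to[1,\infty)$ be nonincreasing. There are $A,B\in C^\infty(\mathbb R)$ such that the problem*

$$\min\ t\quad\text{s.t.}\quad A(y)u-B(y)-u^2-t\le0,\ \ y\in[-1,1],$$

*has the following properties.*

*(a) B1 holds with $p=2$, and $0$ is the only Kuhn–Tucker point with $|u|<1$.*

*(b) For every family of grids $Y_d$ with mesh-size at most $d$ and at most $N(d)$ points, there are strict local solutions $x_d\to0$ such that*

$$|x_d|\ge f(x_d)\ge\omega(d)\quad\text{for all small }d.$$

PROOF: Let $a(y)=\operatorname{sign}(y)\exp(1-1/|y|)$ and $a(0)=0$. This is a $C^\infty$ increasing bijection of $[-1,1]$. Let $L_a$ be its Lipschitz constant. Put $u_j=\exp(-4j)$ and $q_0=\frac12\exp(-10)$. Choose $1>d_1>d_2>\dots\to0$ such that

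$$\omega(d)\le\tfrac12q_0u_j^2,\qquad 2L_a^2d^2\le\tfrac12q_0u_j^2\qquad\text{for }d\le d_j.\tag{6}$$

Set $N_j=N(d_{j+1})$ and $\delta_j=1/(64N_j^2)$.

For $j\ge1$, let $\theta=\delta_j$ on $[-4j,-4j+1]$ and $\theta=\frac12$ on $[-4j+2,-4j+3]$. Let $\theta=\frac12$ also on $[-2,\infty)$. On the remaining unit intervals, interpolate by affine images of one fixed monotone $C^\infty$ step function of slope at most $2$. Then $0<\theta\le\frac12$, $|\theta'|\le1$, and every derivative of $\theta$ is bounded. Define

$$\varphi(u)=\int_0^{|u|}v\,\theta(\log v)\,dv,\qquad \Psi(u)=\varphi(u)+u^2 .$$

The function $\Psi$ is $C^1$, and $\Psi''=2+\theta+\theta'\in[1,4]$ for $u\ne0$. Let $u\mapsto A(y)u-B(y)$ be the tangent of $\Psi$ at $a(y)$. Then

$$A(y)=a(y)\bigl(2+\theta(1-1/|y|)\bigr),\qquad B'=aA'.$$

Near $0$, each derivative of $A$ is bounded by $\exp(-1/|y|)$ times a power of $1/|y|$. Hence $A$ and $B$ are $C^\infty$. The constraint function equals $\varphi(u)-E(u,y)-t$, where

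$$\tfrac12(u-a(y))^2\le E(u,y)\le2(u-a(y))^2.\tag{7}$$

(a) MFCQ holds with $\xi=(0,1)$. For $|u|<1$, feasibility means $t\ge\varphi(u)$. If $u\neq0$, the interval $[\log|u|-5,\log|u|]$ contains a unit interval on which $\theta=\frac12$. Therefore $\varphi(u)\ge q_0u^2$, and $0$ has order two. The only index that can be active is $a^{-1}(u)$. There $D_ug=\varphi'(u)$, which vanishes only for $u=0$.

(b) Let $d_{j+1}<d\le d_j$. By (6), $L_ad\le u_j/10$. So $a(Y_d)$ contains points $a_1\in[u_j,1.2u_j]$ and $a_2\in[2.2u_j,2.4u_j]$. On $[a_1,a_2]$ we have $\varphi'(u)=\delta_ju$, and thus

$$\varphi(a_2)-\varphi(a_1)\le3\delta_ju_j^2 .$$

The error $e(u)=\min_{y\in Y_d}E(u,y)$ vanishes at $a_1$ and $a_2$. Between these points, $a(Y_d)$ has a gap of length at least $u_j/N_j$. At its midpoint, (7) gives $e\ge u_j^2/(8N_j^2)=8\delta_ju_j^2$.

By (3), $\varphi-e$ has a local minimizer $u_d\in(a_1,a_2)$. It is strict, because $\varphi-e$ is a maximum of finitely many strictly concave quadratics. By (6) and (7),

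$$t_d=\varphi(u_d)-e(u_d)\ge q_0u_j^2-2L_a^2d^2\ge\omega(d).$$

Finally, $t_d\le\varphi(u_d)$ and $j\to\infty$ as $d\to0$. So $x_d=(u_d,t_d)\to0$. $\square$

Equidistant grids are covered, so both parts of [13, Theorem 2] fail for $p=2$ as stated. We now exclude oscillation.

**B3:** The functions $f$ and $G$ are subanalytic near $0$. A rational number $\beta\in[1,2]$ with $\beta\le p$ is given. If $\beta>1$, then $f\in C^1$ and $Df$ is Hölder continuous of exponent $\beta-1$ near $0$.

For $\beta=1$, no smoothness of $f$ beyond B1 is required. The function $G$ is subanalytic if $g$ and $Y$ are. This includes semialgebraic data, and analytic $g$ with $Y$ given by analytic inequalities.

Bounded subanalytic sets belong to an o-minimal structure, so bounded sets defined from them by first-order formulas are again subanalytic. We use three further facts. For (i) and (ii) see [6], and for (iii) see [2] and [5, Theorem 5.8].

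(i) Every point in the closure of such a set is the limit of a subanalytic curve in the set.

(ii) A bounded subanalytic function $h(r)$ is, for small $r>0$, a convergent power series in some root $r^{1/k}$. Hence $h'(r)=O(|h(r)|/r)$. If $h>0$ and $h(0+)=0$, then also $h'(s)\ge c\,h(r)/r$ for $s\in[r/2,r]$.

(iii) If $f$ is Lipschitz and subanalytic and $x(\cdot)$ is a $C^1$ curve, then for almost every $r$ we have $(f\circ x)'(r)=w\dot x(r)$ for all $w\in\partial f(x(r))$.

The next inequality replaces $f(x_d)\le f(\bar x)$. It does not involve the mesh-size.

**Lemma 2** *Let B1 and B3 hold. There are $C$ and a neighborhood of $0$ in which every local solution $x$ of every finite program SIP$(Z)$ satisfies*

$$P(x)\le C\Bigl(G^+(x)+\sqrt{G^+(x)\,|x|^\beta}\Bigr).$$

PROOF: Consider the triples $(x,w,\vartheta)$ such that $x\in U\setminus\{0\}$, $w\in\partial f(x)$, inequality (5) holds, and

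$$\vartheta=\Bigl(G^+(x)+\sqrt{G^+(x)|x|^\beta}\Bigr)\Big/P(x)\le1.$$

They form a bounded subanalytic set. If the lemma is false, then by Lemma 1 the closure of this set contains a point $(0,w_0,0)$. Choose a curve in the set that tends to this point, and parametrize it by $r=|x|$. Write $\pi(r)=P(x(r))$ and $\Gamma(r)=G^+(x(r))$.

By B3, $w(r)-w_0=O(r^{\beta-1})$. So (ii) gives $\dot x=O(1)$ and $\dot w=O(r^{\beta-2})$. Let $0<\eta\le\frac12$ and $s=(1-\eta)r$. By (iii),

$$\begin{aligned}
w(r)\bigl(x(r)-x(s)\bigr)&=f(x(r))-f(x(s))+\int_s^r\bigl(w(r)-w(\tau)\bigr)\dot x(\tau)\,d\tau\\
&\ge f(x(r))-f(x(s))-C\eta^2r^\beta .
\end{aligned}$$

Insert this into (5), with $x=x(r)$ and $x'=x(s)$. Since $|x(r)-x(s)|^2\le C\eta^2r^2\le C\eta^2r^\beta$, we obtain

$$\pi(r)-\pi(s)\le K\Gamma(r)+C\eta^2r^\beta .$$

By (ii), the left side is at least $c\eta\,\pi(r)$. Hence

$$\pi(r)\le C\inf_{0<\eta\le1/2}\Bigl(\frac{\Gamma(r)}{\eta}+\eta r^\beta\Bigr)\le C'\Bigl(\Gamma(r)+\sqrt{\Gamma(r)r^\beta}\Bigr).$$

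This contradicts $\vartheta(r)\to0$. $\square$

**Theorem 2** *Under B1, B2 and B3,*

$$|x_d|=O\bigl(d^{\gamma/(2p-\beta)}\bigr),\qquad |f(x_d)|=O\bigl(d^{\gamma p/(2p-\beta)}\bigr).$$

PROOF: By Lemmas 1 and 2 and by (4), either $|x_d|^p\le Cd^\gamma$ or $|x_d|^{2p-\beta}\le Cd^\gamma$. Since $2p-\beta\ge p$, the first estimate follows. The second follows from $-KG^+\le f\le P$ and Lemma 2. $\square$

These exponents are attained with constraints that are linear in $x$.

**Theorem 3** *Let $\beta\in(1,2]$ and $p\ge\beta$ be rational, and let $\gamma\in\{1,2\}$. There is a problem on $Y=[0,1]^2$ satisfying B1 and B3, with $f$ semialgebraic and $g$ polynomial and affine in $x$, that has the following property. For $d=2/M$, with $M$ a large integer, there are grids and local solutions satisfying B2 with*

$$|x_d|\ge c\,d^{\gamma/(2p-\beta)}.$$

*If $p>\beta$, then also $f(x_d)\ge c\,d^{\gamma p/(2p-\beta)}$. For $\gamma=2$ the grids are the ordinary square grids.*

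PROOF: Write $\beta=2l/k$ with integers $l\ge2$ and $k\ge1$. With a small $\kappa>0$, put

$$\psi(u,y)=\beta y^{2l-k}u-(\beta-1)y^{2l},\qquad f(u,t)=t-u_+^\beta+\kappa|u|^p,\tag{8}$$

where $u_+=\max\{u,0\}$. For $u>0$ let $z=u^{\beta/2}$. Then

$$u^\beta-\psi(u,y)=z^2H(y^l/z),\qquad H(s)=1-\beta s^{2-2/\beta}+(\beta-1)s^2 .$$

We have $H(1)=0$ and $H'(s)=2(\beta-1)(s-s^{1-2/\beta})$. Thus $H>0$ on $[0,\infty)\setminus\{1\}$, $H''(1)>0$, and $H$ grows quadratically. So there are $c_1,c_2>0$ with

$$c_1(y^l-z)^2\le u^\beta-\psi(u,y)\le c_2(y^l-z)^2\qquad(u\ge0,\ 0\le y\le1).\tag{9}$$

For $u\le0$ the maximum of $\psi(u,\cdot)$ on $[0,1]$ is $0$. Now take

$$g=\psi(u,y_1)-(y_2-y_1^l)^2-t\quad(\gamma=2),\qquad g=\psi(u,y_1)-y_2-t\quad(\gamma=1).$$

In both cases $G=u_+^\beta-t$ for $|u|\le1$. On the feasible set, $f$ is the sum of the slack $t-u_+^\beta$ and $\kappa|u|^p$. Hence B1 and B3 hold.

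For $0\le u\le1$, eliminating $t$ from the discretized problem leaves

$$\kappa z^\nu-e(z),\qquad \nu=2p/\beta\ge2,\qquad e=G-\max_{y\in Y_d}g .$$

Let $h=1/M$ and $\Delta=h^{\gamma/2}$. We choose the grids so that, for integers $j\ge0$ with $j\Delta\to0$,

$$e(j\Delta)=o(\Delta^2),\qquad e\bigl((j+\tfrac12)\Delta\bigr)\ge c_3\Delta^2,\tag{10}$$

where $c_3>0$ does not depend on $\kappa$.

For $\gamma=2$, let $Y_d=Y\cap h\mathbb Z^2$. By (9), $e(z)\ge c\operatorname{dist}(z,h\mathbb Z)^2$. For $z=jh$, take $y_2=z$ and let $y_1$ be the largest multiple of $h$ not exceeding $z^{1/l}$. Then $|y_1^l-z|\le lz^{1-1/l}h=o(h)$, and (10) follows from (9).

For $\gamma=1$, replace the bottom row of this grid by the points $((j\Delta)^{1/l},0)$, $0\le j\le1/\Delta$. The mesh-size remains at most $d=2h$. Now $e(j\Delta)=0$, and $e\ge\min\{h,c_1\Delta^2/4\}$ at the midpoints. So (10) holds again.

Choose $j=\lceil\Delta^{1/(\nu-1)-1}\rceil$. Then

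$$[j\Delta,(j+1)\Delta]\subset[\Delta^{1/(\nu-1)},3\Delta^{1/(\nu-1)}].$$

On the smaller interval, $\kappa z^\nu$ increases by at most $\kappa\nu3^{\nu-1}\Delta^2$. Fix $\kappa$ so that this is at most $c_3\Delta^2/2$. By (10) and (3), for small $d$ this interval contains a local minimizer. The corresponding local solutions tend to $0$ and satisfy

$$u_d\ge\Delta^{2/(\beta(\nu-1))}=h^{\gamma/(2p-\beta)}.$$

Finally, $f(x_d)=\kappa u_d^p-G(x_d)$. For $p>\beta$, (4) shows that the last term is of smaller order than the first. $\square$

**Remark:** Let $p>1$ be rational and let $\beta\downarrow1$ in Theorem 3. It follows that the exponent $\gamma/(2p-1)$ for Lipschitz objectives cannot be increased, even within the class of semialgebraic $C^1$ objectives.

## 4 Index sets of dimension one

On an interval, every active gridpoint lies next to a local maximizer of $g(x,\cdot)$. This removes the need for smoothness of $f$.

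**Theorem 4** *Let B1 and B2 hold with $p>1$. Let $Y$ be an interval, let $f$ and $g$ be subanalytic, and let $g\in C^2$. Then*

$$|x_d|=O(d^\tau),\qquad \tau=\min\Bigl\{\frac\gamma p,\ \frac1{p-1}\Bigr\}.$$

*For rational $p$, this exponent is attained.*

PROOF: Take $w,\lambda_i,y_i$ from Lemma 1 for $x=x_d$. Let $J_i$ be the closed interval between the two grid neighbors of $y_i$. Where a neighbor is missing, use the endpoint of $Y$.

If $\max_{J_i}g(x,\cdot)=0$, put $y_i^*=y_i$. Otherwise let $y_i^*$ be a maximizer on $J_i$, which then is not a gridpoint. In both cases,

$$y_i^*\text{ is a local maximizer of }g(x,\cdot)\text{ on }Y,\qquad 0\le g(x,y_i^*)\le G^+(x).\tag{11}$$

Since $|y_i^*-y_i|\le2d$, the residual $\delta=|w+\sum\lambda_iD_xg(x,y_i^*)|$ is $O(d)$.

We claim that

$$P(x)\le C\bigl(G^+(x)+\delta|x|\bigr)\tag{12}$$

for all $x$ near $0$, all $w\in\partial f(x)$, and all systems of at most $n$ pairs $(\lambda_i,y_i^*)$ satisfying $0\le\lambda_i\le K$ and (11).

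If not, then as in Lemma 2 there is a subanalytic curve of such data, parametrized by $r=|x|$, along which $\Gamma+\delta r=o(\pi)$. By (11), the function $s\mapsto g(x(r),y_i^*(s))$ is stationary at $s=r$. So (ii) and (11) give

$$D_xg(x,y_i^*)\dot x=\frac{d}{dr}\,g\bigl(x(r),y_i^*(r)\bigr)=O(\Gamma/r).$$

By (iii), $\pi'=w\dot x+K\Gamma'=O(\delta+\Gamma/r)$. This contradicts $\pi'\ge c\pi/r$ and proves (12).

Now (12), (4) and Lemma 1(a) give $|x_d|^p\le C(d^\gamma+d|x_d|)$. The estimate follows.

To attain $\gamma/p$, take $f=2t+\bigl|t+|u|^p\bigr|$ and $g=-y^\gamma-t$. Let $Y=[0,1]$ for $\gamma=1$ and $Y=[-1,1]$ for $\gamma=2$. On the feasible set, $f=3t+|u|^p$. Choose grids of type $\gamma$ with $\min_{Y_d}|y|=d$. The global solutions then satisfy $t=-d^\gamma$ and $|u|=d^{\gamma/p}$.

In the remaining case $\gamma=2$, $p>2$, use (2) with $|u|^p$ in place of $u^4$. The odd multiples $u$ of $d$ with $p|u|^{p-1}<2d$ give local solutions. $\square$

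For $p\ge2$, equidistant grids with $N$ points therefore give the rate $N^{-1/(p-1)}$. One might hope to gain by concentrating the points near the active indices. The next theorem, with $\beta\downarrow1$, shows that in the worst case this does not improve the exponent.

**Theorem 5** *Let $\beta\in(1,2]$ and $p>\beta$ be rational. Take $f$ and $\psi$ from (8), with $\kappa$ small, and let $g=\psi(u,y)-t$ on $Y=[0,1]$. There is $c>0$ such that, for every grid $Z$ of $N$ points containing $0$ and $1$, the program SIP$(Z)$ has a local solution $x_Z$ with*

$$|x_Z|\ge c\,N^{-1/(p-\beta)}.$$

*These solutions tend to $0$ with the mesh-size of $Z$.*

PROOF: We use $z$, $e$ and $\nu=2p/\beta>2$ as in Theorem 3. Put $z_0=N^{-1/(\nu-2)}$. Among the gaps of $\{y^l\mid y\in Z\}$ that meet $(z_0/2,z_0)$, there is one, say $(a,b)$, of length $\ell\ge z_0/(2N)$.

If $b\le2z_0$, then $b^{\nu-1}\le2^{\nu-1}z_0/N\le2^\nu\ell$. If $b>2z_0$, then $b^{\nu-1}\le b\le2\ell$. So, for small $\kappa$,

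$$\kappa(b^\nu-a^\nu)\le\kappa\nu2^\nu\ell^2\le c_1\ell^2/8 .$$

By (9), $e(a)=e(b)=0$, and $e\ge c_1\ell^2/4$ at the midpoint. A minimizer $z$ of $\kappa z^\nu-e(z)$ on $[a,b]$ therefore has $e(z)\ge c_1\ell^2/8$. In particular it is interior.

Since $e(z)\le c_2(z-a)^2$, we get $z-a\ge c_4\ell$ with a constant $c_4\in(0,1)$. Hence $z\ge c_4b\ge c_4z_0/2$, and $u=z^{2/\beta}\ge cN^{-1/(p-\beta)}$.

If the mesh-size is $d$, then $z\le z_0+2ld$ and $e(z)=O(d^2)$. This gives the last assertion. $\square$

**Remark:** For $m\ge2$, Theorem 3 concerns the classes of grids used in [13]. We do not determine the best rate for grids tailored to a subanalytic problem in these dimensions.

## 5 Problems with variable index sets

Let the index set now be $Y(x)=\{y\mid v_i(x,y)\le0,\ i\in I\}$, with $I$ finite and $Y(x)$ contained in a fixed compact set. Put $G(x)=\max_{y\in Y(x)}g(x,y)$. A grid consists of finitely many functions $y_d^i(x)\in Y(x)$. In [13, Theorem 4], the distance estimate in (1) is stated for all continuous grid functions. We show that the true rate depends on their smoothness.

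**B1$_G$:** The functions $f,g,v_i$ are $C^2$, and $0$ is a minimizer of order $p\in\{1,2\}$ with $G(0)=0$. The *reduction ansatz* holds: every active index satisfies linear independence, strict complementarity and the second order sufficient condition in the lower level problem. Near $0$ we then have $G=\max_{1\le j\le J}g_j$ with $g_j\in C^2$ and $g_j(0)=0$ (see [8]). Some unit vector $\xi$ satisfies $Dg_j(0)\xi<0$ for all $j$.

**B2$_G$:** The grids are of type $\gamma$ in $Y(x)$ for all $x$ in a fixed ball about $0$. The points $x_d\to0$ are local solutions of the discretized problems.

Then (4) holds again [13, Lemma 4, Theorem 3]. We say that the grids are of *class* $\alpha\in(0,1]$ if, on this ball, the derivatives $Dy_d^i$ are bounded and $\alpha$-Hölder continuous, uniformly in $i$ and $d$. *Class* $0$ means only that they are uniformly bounded.

**Theorem 6** *Let B1$_G$ and B2$_G$ hold, with grids of class $\alpha\in(0,1]$. Then*

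$$|x_d|=O(d^\gamma)\ \text{ if }p=1,\qquad |x_d|=O\bigl(d^{\gamma\alpha/(1+\alpha)}\bigr)\ \text{ if }p=2.$$

PROOF: Write $x=x_d$ and $\varepsilon=Cd^\gamma\ge G^+(x)$. The functions $b_i=g(\cdot,y_d^i(\cdot))$ are uniformly $C^{1,\alpha}$ and satisfy $b_i\le G$. There is $\sigma>0$ such that, if $b_i(x)=0$ and $s>0$ is small,

$$sDb_i(x)\xi-Cs^{1+\alpha}\le G(x+s\xi)\le\varepsilon-\sigma s .$$

Fixing a small $s$, we get $Db_i(x)\xi\le-\sigma/2$ for small $d$. So $x$ is a Kuhn–Tucker point, and its multipliers satisfy $\sum\lambda_i\le K$ for a fixed $K$.

By Lemma 1(a), applied to the constraints $g_j$, we may enlarge $K$ so that $P=f+KG^+\ge c|\cdot|^p$ near $0$. The Lagrangian $f+\sum\lambda_ib_i$ lies below $P$, is stationary at $x$, and equals $f(x)$ there. Hence

$$P(x')\ge P(x)-K\varepsilon-C|x'-x|^{1+\alpha}\quad\text{for $x'$ near $0$.}\tag{13}$$

For $p=1$, the claim follows by taking $x'=0$.

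Let $p=2$. We construct a descent step, which is a quantitative form of the isolation result in [1]. Write $P=\max_{0\le j\le J}h_j$, with $h_0=f$ and $h_j=f+Kg_j$. Split $h_j=\ell_j+R_j$, where $\ell_j=Dh_j(0)$.

Let $\tilde x$ be the projection of $x$ onto the cone $\{\zeta\mid\ell_j\zeta\le0\text{ for all }j\}$, and put $z=x-\tilde x$. By Hoffman's error bound [9] and quadratic growth,

$$|z|\le C\max_j(\ell_jx)_+\le C\bigl(P(x)+|x|^2\bigr)\le CP(x).$$

For $0<\eta\le\frac12$, put $\mu=1-\eta$ and $x'=\mu\tilde x+\mu^2z$. Then

$$|x'-x|\le3\eta|x|,\qquad |x'-\mu x|\le\eta|z|,\qquad \ell_jx'\le\mu^2\ell_jx .$$

Each $R_j$ is a quadratic form plus a function with gradient $o(|x|)$. Therefore, uniformly in $\eta$,

$$R_j(x')=\mu^2R_j(x)+\eta\,o(|x|^2)+O(\eta|x||z|)=\mu^2R_j(x)+\eta\,o(P(x)).$$

Since $\mu^2\le1-\frac32\eta$, we obtain $P(x')\le(1-\eta)P(x)$ for small $d$. By (13),

$$c\eta|x|^2\le K\varepsilon+C(\eta|x|)^{1+\alpha}.$$

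If $|x|\ge2\varepsilon^{1/(1+\alpha)}$, choose $\eta$ with $\eta|x|=\varepsilon^{1/(1+\alpha)}$. This gives $|x|\le C\varepsilon^{\alpha/(1+\alpha)}$. Otherwise the same bound holds because $\alpha\le1$. $\square$

In particular, under B1$_G$ the distance estimate in (1) holds for grids of class $1$. These include the fixed grids of an ordinary SIP. For $p=2$, no lower class suffices.

**Theorem 7** *Let $\gamma\in\{1,2\}$. In each of the following cases there are a polynomial problem satisfying B1$_G$ and, along a sequence $d\to0$, grids and local solutions satisfying B2$_G$, with the stated lower bound.*

*(a) $p=2$, grids of a given class $\alpha\in(0,1]$, and $|x_d|\ge c\,d^{\gamma\alpha/(1+\alpha)}$.*

*(b) $p=1$ or $p=2$, grids of class $0$, and $|x_d|\ge\omega(d)$ for a prescribed positive function $\omega(d)\to0$.*

PROOF: A constant index set suffices. Take

$$Y(x)=[-1,1]\times[0,1],\qquad f=t+u^2,\qquad g=-y_1^2-y_2-t .$$

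The only active index is $(0,0)$, and B1$_G$ holds with $p=2$.

Let $h=1/M$ with $M$ odd, and put $d=2h$ and $\varepsilon=h^\gamma$. As fixed gridpoints, take those for which $y_1$ is an odd multiple of $h$ and $y_2$ is a multiple of $h$. For $\gamma=1$, omit the row $y_2=0$. These grids are of type $\gamma$, and $y_1^2+y_2\ge\varepsilon$ on them.

Let $\chi\in C^\infty$ be supported in $[-1,1]$, with $0\le\chi\le\chi(0)=1$. Add the moving point $(0,e(u))$, where

$$e(u)=\varepsilon\,\chi\bigl((u-u_0)/\ell\bigr),\qquad \ell=\tfrac14\varepsilon^{1/(1+\alpha)} .$$

The grids are then of class $\alpha$, and the discretized problem reduces to minimizing $u^2-e(u)$. By (3), there is a local minimizer in $(u_0-\ell,u_0+\ell)$ whenever $u_0\ge\ell$ and $4u_0\ell<\varepsilon$.

For (a), take $u_0=\frac12\varepsilon^{\alpha/(1+\alpha)}\ge2\ell$. For (b) with $p=2$, take $\alpha=0$ and $u_0=\omega(d)+\varepsilon$.

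For (b) with $p=1$, use these last grids with $\gamma=2$, which are also of type 1. Take

$$f=t,\qquad g=(1-2y_2)u-y_1^2-y_2(1-y_2)-t .$$

Then $G=|u|-t$, and B1$_G$ holds with active indices $(0,0)$ and $(0,1)$. For $u\ge0$, the discretized problem reduces to minimizing

$$u-\min\bigl\{\varepsilon,\ e(u)\,(1+2u-e(u))\bigr\}.$$

The subtracted term equals $\varepsilon$ at $u_0$ and vanishes at $u_0\pm\ell$. Since $2\ell<\varepsilon$, (3) applies again. $\square$

## References

[1] Anitescu M., *Degenerate nonlinear programming with a quadratic growth condition*, SIAM J. Optim. 10, 1116–1135, (2000).

[2] Bolte J., Daniilidis A., Lewis A., Shiota M., *Clarke subgradients of stratifiable functions*, SIAM J. Optim. 18, 556–572, (2007).

[3] Clarke F.H., *Optimization and Nonsmooth Analysis*, Wiley, New York, (1983).

[4] Davis D., Drusvyatskiy D., *Graphical convergence of subgradients in nonconvex optimization and learning*, Math. Oper. Res. 47, 209–231, (2022).

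[5] Davis D., Drusvyatskiy D., Kakade S., Lee J.D., *Stochastic subgradient method converges on tame functions*, Found. Comput. Math. 20, 119–154, (2020).

[6] van den Dries L., Miller C., *Geometric categories and o-minimal structures*, Duke Math. J. 84, 497–540, (1996).

[7] Drusvyatskiy D., Ioffe A.D., *Quadratic growth and critical point stability of semi-algebraic functions*, Math. Program. 153, 635–653, (2015).

[8] Hettich R., Still G., *Second order optimality conditions for generalized semi-infinite programming problems*, Optimization 34, 195–211, (1995).

[9] Hoffman A.J., *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49, 263–265, (1952).

[10] Polak E., *Optimization: Algorithms and Consistent Approximations*, Springer, (1997).

[11] Seidel T., Küfer K.-H., *An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence*, arXiv:1910.13798, (2019).

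[12] Shapiro A., *Semi-infinite programming, duality, discretization and optimality conditions*, Optimization 58, 133–161, (2009).

[13] Still G., *Discretization in semi-infinite programming: the rate of convergence*, Math. Program. 91, 53–69, (2001). Statements are cited from the author's manuscript version.

[14] Turan E.M., Jäschke J., Kannan R., *Optimality-based discretization methods for the global optimization of nonconvex semi-infinite programs*, arXiv:2303.00219v1, (2023).
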